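\documentclass{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}
\usepackage{url}
\usepackage[algosection,vlined,linesnumbered]{algorithm2e}

\begin{document}

\title{Pseudo-scheduling with $(1+o(1))\Delta$ Colors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A pseudo-schedule assigns timeslots, or colors, to the nodes of a broadcast
network so that every node can reach every other along collision-free links.
Joseph and DiPippo showed that $2\Delta$ colors suffice for a connected graph
of maximum degree $\Delta$, while a star requires $\Delta+1$. This paper closes
the gap asymptotically. Every connected graph of maximum degree $\Delta\ge2$
has a coloring with $\Delta+O(\Delta^{8/9}\log\Delta)$ colors under which some
spanning tree is collision-free in both directions. A centralized randomized
algorithm finds one in expected polynomial time. The tree need not be a
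shortest path tree, and we show that insisting on one can force $2\Delta-2$
colors.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Transceivers that share a broadcast medium must take turns: a node receives a
neighbor's message only if it is silent and its other neighbors are silent too.
Under time-division multiple access (TDMA), each node owns one slot of a
repeating frame. A schedule is then a vertex coloring of the network graph, and
the frame length is the number of colors.

A \emph{strict schedule}, or distance-2 coloring, protects every link, and may
need a number of colors quadratic in the maximum degree
$\Delta$~\cite{mccormick}. Joseph and DiPippo~\cite{jd} proposed protecting only
enough links to keep the network connected, and called the result a
\emph{pseudo-schedule}. Their twice-degree algorithm protects both directions
of every edge of a breadth-first spanning tree with at most $2\Delta$ colors.
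In a star every link must be protected, so the worst case lies between
$\Delta+1$ and $2\Delta$.

This paper shows that the lower value is asymptotically correct. For every
connected graph with $\Delta\ge2$, whatever its number of vertices,
\[
  \Delta+O(\Delta^{8/9}\log\Delta)
\]
colors suffice to protect both directions of every edge of some spanning tree.

Terminology is fixed below, and earlier work is reviewed in
\S\ref{sec:related}. The algorithm is described and analyzed in
\S\ref{sec:near}, where the main result is Theorem~\ref{thm:main}. In
\S\ref{sec:spt} we show that the factor of two cannot be removed if the tree
must be a shortest path tree. Open questions appear in \S\ref{sec:conc}.

\subsection{Definitions}

Graphs are finite, simple, and connected. We write $N(v)$ and $N[v]$ for the
open and closed neighborhoods of $v$ in $G$, and $\Delta$ for the maximum
degree of $G$.

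Fix a coloring of $V(G)$, not necessarily proper. We say that $u$ is
\emph{heard at} $v$ iff $uv\in E(G)$ and no other vertex of $N[v]$ has the color
of $u$. (In~\cite{jd} the pair $(u,v)$ is then called nonconflicting.) The
coloring is a \emph{pseudo-schedule} iff the digraph of such pairs is strongly
connected. An edge is \emph{bidirectional} iff each end is heard at the other.
If every edge of a spanning tree $T$ is bidirectional, the coloring is a
\emph{$T$-pseudo-schedule}; in particular, it is a pseudo-schedule.

\section{Related Work}
\label{sec:related}

Pseudo-schedules are studied in~\cite{jd} and in Joseph's
dissertation~\cite{joseph}. Besides the twice-degree algorithm, \cite{jd} gives
a decentralized algorithm that accepts a prescribed tree at the price of more
colors. We know of no earlier general bound with leading constant below two.
Halld\'orsson, Kortsarz, Mitra, and Tonoyan~\cite{hkmt} also choose a spanning
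tree together with a schedule, but they assign slots to links rather than
nodes, and they seek approximation ratios.

Conflict-free coloring asks that every neighborhood contain a uniquely colored
vertex. Pach and Tardos~\cite{pt} showed that $\Delta+1$ colors suffice for
open neighborhoods. When the coloring must also be proper, Liu and
Reed~\cite{lr} obtained $(1+o(1))\Delta$ colors, and Chuet, Dai, Ouyang, and
Pirot~\cite{cdop} obtained $\Delta+O(\log\Delta)$. A proper conflict-free
coloring ensures that each vertex hears someone. It does not ensure that each
vertex is heard, or that the working links connect the graph.

Several of our ingredients are borrowed. Coloring siblings together, and
protecting a vertex's first-colored neighbor, come from the twice-degree
algorithm; the second idea also appears in~\cite{pt}. Our vertex numbering is a
threshold version of maximum cardinality search~\cite{ty,ni}. Splitting the
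vertices at random into classes with separate palettes, and repairing a sparse
leftover set with extra colors, are standard devices in probabilistic
coloring~\cite{mr}. The random choices are made with the algorithmic local
lemma of Moser and Tardos~\cite{mt}.

\section{Near-Degree Algorithm}
\label{sec:near}

In the twice-degree algorithm a vertex $w$ pays twice. It avoids up to $\Delta$
colors around its parent, so as to be heard there, and it avoids the colors of
the parents of its neighbors, so that they are heard. We arrange that $w$ pays
in full only once.

A vertex with many possible parents takes its parent from a sparse set of
\emph{hubs}, which have a small palette of their own. The second payment is
then due mainly to neighbors with few possible parents. If it is still large,
then $w$ has many two-edge paths through such neighbors. In that case $w$ gives
up its parent, and with it the first payment, and uses one of these paths
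instead. The middle vertex of the path, a \emph{relay}, is colored from another
small palette. The order in which vertices are treated is chosen so that these
exchanges do not disconnect the graph.

Until Theorem~\ref{thm:main} we assume that $\Delta$ exceeds a sufficiently
large absolute constant. All implied constants are absolute. Put
\[
  \ell=\lceil100\ln\Delta\rceil,\qquad t=\lceil\Delta^{1/3}\rceil,\qquad
  b=\lceil\Delta^{8/9}\rceil,\qquad M=\ell\lceil\Delta^{7/9}\rceil .
\]
The algorithm makes three random choices, of hubs, labels, and relays.
Lemma~\ref{lem:choices} shows that the conditions placed on them can be met.

\paragraph{Numbering.}
Give an arbitrary root $r$ the number $1$, and number the other vertices one at
a time. If some unnumbered vertex has at least $t$ numbered neighbors, number it
next and call it \emph{flexible}. Otherwise take the least numbered vertex that
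has an unnumbered neighbor, number one such neighbor next, and call that
neighbor \emph{rigid}. From now on we identify vertices with their numbers.

For $x\ne r$ let $f(x)=\min N(x)$. Let $U(x)$ consist of the $t$ smallest
neighbors of $x$ if $x$ is flexible, and of all neighbors smaller than $x$ if
$x$ is rigid. Thus $f(x)\in U(x)$, $|U(x)|\le t$, and all members of $U(x)$ are
smaller than $x$. Put $U(r)=\emptyset$.

\paragraph{Hubs and parents.}
Choose a set $R$ of \emph{hubs}, containing $r$, such that:
\begin{description}
\item[(H1)] $U(x)$ contains at least $\ell$ hubs for every flexible $x$;
\item[(H2)] for every $y$, each of $N[y]$ and
  $\{f(x):x\in N[y]\setminus\{r\}\}$ contains at most $5\ell\Delta^{2/3}$ hubs.
\end{description}
The \emph{preferred parent} $a(x)$ of $x\ne r$ is the least hub in $U(x)$ if
there is one, and $f(x)$ otherwise. So if $x$ is adjacent to a hub smaller than
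$x$, then $a(x)$ is the least hub adjacent to $x$. If $a(x)$ is not a hub, then
$x$ is rigid and $a(x)=f(x)$.

The \emph{time} of a non-hub $w$ is
\[
  \tau(w)=\begin{cases}
    a(w) & \text{if } a(w)\in R,\\
    \tfrac12+\max N(a(w)) & \text{otherwise.}
  \end{cases}
\]
Let $\prec$ order the non-hubs by time, with ties broken by number. The
\emph{backup parent} $g(x)$ of a rigid vertex $x$ is $f(x)$ if $f(x)$ is a hub,
and is otherwise the $\prec$-least non-hub in $U(x)$.

The set $Q(x)\subseteq U(x)$ of \emph{options} of $x$ is $\{a(x),g(x)\}$ if $x$
is rigid, and consists of the $\ell$ smallest hubs in $U(x)$ if $x$ is flexible.
In both cases $a(x)\in Q(x)$. Put $Q(r)=\emptyset$.

\paragraph{Main constraints.}
For a non-hub $w$ let
\[
  B(w)=\{g(x): x\text{ is rigid},\ w\in U(x),\ g(x)\notin R\cup\{w\}\}.
\]
Then $|B(w)|\le\Delta$, and $v\prec w$ for all $v\in B(w)$. Call $w$
\emph{busy} iff $|B(w)|\ge b$, and put
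\[
  K(w)=\begin{cases}
    B(w) & \text{if $w$ is busy},\\
    B(w)\cup\bigl(N(a(w))\setminus\{w\}\bigr) & \text{otherwise.}
  \end{cases}
\]
In either case $|K(w)|\le\Delta+b$. For each busy $w$, fix a set $X(w)$ of $b$
rigid vertices $x$ with $w\in U(x)$ whose backup parents are distinct members
of $B(w)$.

\paragraph{Side constraints.}
Each vertex $x$ has a set $P(x)$ of ordered \emph{test pairs}. For rigid $x$
these are all pairs of distinct members of $U(x)$. For flexible $x$ they are
the pairs $(h,a(x))$, where $h\ne a(x)$ is a hub in $N[x]$. Put
$P(r)=\emptyset$. A pair is \emph{frequent} iff it lies in $P(x)$ for more than
$\Delta^{2/3}$ vertices $x$, and is \emph{rare} otherwise.

For each vertex $y$, let $S(y)$ consist of the following vertices, omitting $y$
itself:
\begin{description}
\item[(S1)] if $y\ne r$, the vertex $a(y)$, the hubs adjacent to $a(y)$, and
  the rigid neighbors of $a(y)$ that are smaller than $a(y)$;
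\item[(S2)] $a(h)$, for each hub $h\in N[y]\setminus\{r\}$;
\item[(S3)] the members of $U(x)$, for each rigid $x\in N[y]$ with $x\le y$;
\item[(S4)] the hubs of the form $f(x)$ with $x\in N[y]\setminus\{r\}$;
\item[(S5)] each $y'$ such that $(y,y')$ is frequent.
\end{description}

\paragraph{Separation.}
Let $J$ be either of the maps $Q$ and $U$. A \emph{$J$-edge} is an edge $xv$
with $v\in J(x)$. Put
\[
  D_J(y)=\bigcup_{v\in J(y)}N[v]\ \cup\bigcup_{x\in N[y]}J(x),
\]
so that $|D_Q(y)|\le2\ell(\Delta+1)$ and $|D_U(y)|\le2t(\Delta+1)$. To
\emph{$J$-separate} a vertex set, form the auxiliary graph on that set in which
distinct $y,y'$ are adjacent iff $y'\in D_J(y)$ or $y\in D_J(y')$. Then color
this graph properly from a fresh palette, greedily in a degeneracy order.

\paragraph{Labels.}
Given a labeling $\lambda:V(G)\to\{1,\dots,M\}$, call $x$ \emph{exceptional}
iff some member of $S(x)$ has label $\lambda(x)$, or the two entries of some
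rare pair in $P(x)$ have equal labels. Let $Z$ be the set of exceptional
vertices, and call the vertices outside $R\cup Z$ \emph{ordinary}. With
$\mu=(\Delta+b)/M$ and a suitable absolute constant $C$, choose $\lambda$ such
that:
\begin{description}
\item[(L1)] for every non-hub $w$, at most $\mu+\sqrt{\ell\mu}$ members of
  $K(w)$ have label $\lambda(w)$;
\item[(L2)] for every flexible $x$, some member of $Q(x)$ has a label shared by
  no other hub in $N[x]$;
\item[(L3)] $|Z\cap D_Q(y)|\le C\ell\Delta^{8/9}$ for every $y$;
\item[(L4)] $|Z\cap(X(w)\cup g(X(w)))|\le b/4$ for every busy $w$.
\end{description}

\paragraph{Relays.}
For busy $w$ let $X'(w)=\{x\in X(w):x\notin Z,\ g(x)\notin Z\}$. Since $g$ is
injective on $X(w)$, (L4) gives $|X'(w)|\ge b/2$. Choose a set $Y$ of
\emph{relays} such that:
\begin{description}
\item[(Y1)] $Y$ meets $X'(w)$ for every busy $w$;
\item[(Y2)] $|Y\cap D_U(y)|\le\sqrt\Delta$ for every $y$.
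\end{description}

The complete procedure is Algorithm~\ref{algo:near}. Its four palettes are
pairwise disjoint.

\begin{algorithm}
  \DontPrintSemicolon
  \KwIn{$G$, a connected graph of sufficiently large maximum degree.}
  \KwOut{A pseudo-schedule on $G$.}
  number the vertices, then choose $R$, $\lambda$, and $Y$ in turn\;
  $Q$-separate $Z$, using the first palette\;
  give each hub $h\notin Z$ the color $\lambda(h)$ of the second palette\;
  sort the ordinary vertices by time, breaking ties by placing busy vertices
  first, and then by number\;
  \ForEach{ordinary vertex $w$, in this order}{
    give $w$ the color $(\lambda(w),j)$ of the third palette, where $j\ge1$ is
    least such that no member of $K(w)$ has this color yet\;
  }
  $s_0\gets$ the current coloring\;
  recolor $Y$ by $U$-separating it, using the fourth palette\;
  \KwRet{the resulting coloring $s$}\;
  \caption{The near-degree algorithm}
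  \label{algo:near}
\end{algorithm}

\subsection{Analysis}

We first establish the properties of the numbering and the times. We then
justify the random choices, prove that $s$ is a pseudo-schedule, and count its
colors.

\begin{lemma}
\label{lem:number}
(i) Every vertex $y$ has at most $t$ rigid neighbors smaller than $y$.
(ii) If $x,x'$ are rigid and $f(x)<f(x')$, then $\max N(f(x))<x'$.
\end{lemma}

\begin{proof}
(i) Just before the largest such neighbor was numbered, $y$ was unnumbered and
had fewer than $t$ numbered neighbors.

(ii) Just before $x'$ was numbered, the least numbered vertex with an
unnumbered neighbor was $f(x')$. Hence all neighbors of $f(x)$ were already
numbered. \qed
\end{proof}

For $v\ne r$, let $a^*(v)$ be the first term of the decreasing sequence
$a(v),a(a(v)),\dots$ that is either $r$ or a non-hub. Part (iv) of the next
lemma is what allows busy vertices to give up their parents.

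\begin{lemma}
\label{lem:time}
Let $v,w$ be non-hubs.
\begin{description}
\item[(i)] $a(w)\le\tau(w)$, and if $a(w)$ is a hub then $\tau(w)<w$.
\item[(ii)] If $a(v),a(w)$ are non-hubs and $a(v)<a(w)$, then
  $\tau(v)<\tau(w)$. In all cases, $\tau(v)=\tau(w)$ iff $a(v)=a(w)$.
\item[(iii)] If $v\in N(a(w))$, then $\tau(v)\le\tau(w)$, unless $v$ is rigid
  and $v<a(w)$.
\item[(iv)] If $\tau(v)\le\tau(w)$, then $a^*(v)<w$.
\end{description}
\end{lemma}

\begin{proof}
(i) This follows from $a(w)<w$ and $w\in N(a(w))$.

(ii) In the first statement $v,w$ are rigid and $f(v)<f(w)$. By
Lemma~\ref{lem:number}(ii), $\max N(a(v))<w\le\max N(a(w))$. The second
statement follows, because the time is an integer exactly when the preferred
parent is a hub.

(iii) Let $u=a(w)$, and suppose first that $u$ is a hub, so that $\tau(w)=u$.
If $v>u$, then $a(v)$ is the least hub adjacent to $v$, and
$\tau(v)=a(v)\le u$. If $v<u$ and $v$ is flexible, then $\tau(v)<v<u$.

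Now suppose that $u$ is not a hub. If $a(v)$ is a hub, then
$\tau(v)<v\le\max N(u)<\tau(w)$. Otherwise $a(v)=f(v)\le u$, and (ii) applies.

(iv) If $a(w)$ is a hub, then $a^*(v)\le a(v)\le\tau(v)\le\tau(w)<w$. So assume
that $a(w)$ is not a hub. Then $w$ is rigid and $\tau(w)=m+\frac12$, where
$m=\max N(f(w))$. If $a(v)$ is not a hub, then (ii) gives
$a^*(v)=a(v)\le a(w)<w$. If $a^*(v)=r$, there is nothing to prove.

In the remaining case $a^*(v)=a(h)$ for a hub $h\ne r$ with
$h\le a(v)=\tau(v)$, and so $h\le m$. As $a(h)$ is not a hub, $h$ is rigid and
$a(h)=f(h)$. If $f(w)<f(h)$, Lemma~\ref{lem:number}(ii) would give $m<h$.
Therefore $a^*(v)=f(h)\le f(w)<w$. \qed
\end{proof}

The following estimate will keep the exceptional set sparse.

\begin{lemma}
\label{lem:collide}
Take a list of $W$ pairs of distinct vertices in which each unordered pair
occurs at most $\kappa$ times. Label the vertices independently and uniformly
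from $\{1,\dots,M\}$, and let $\xi$ count the list entries whose two labels
agree. Then
\[
  \Pr\bigl[\xi>e(W/M+2\ell^2\kappa)\bigr]\le e^{-\ell}.
\]
\end{lemma}

\begin{proof}
Expand $\mathbb{E}[\xi^\ell]$ as a sum over sequences of $\ell$ entries. Fix
the first $j<\ell$ entries of a sequence, and condition on agreement in each.
They cover fewer than $2\ell$ vertices, so at most $2\ell^2\kappa$ entries have
both ends covered. Any other entry has an end whose label is independent of all
that has been conditioned on, and it agrees with conditional probability $1/M$.
By induction, $\mathbb{E}[\xi^\ell]\le(W/M+2\ell^2\kappa)^\ell$. Apply Markov's
inequality. \qed
\end{proof}

We use the symmetric form of the Moser--Tardos theorem~\cite{mt}. Suppose that
finitely many bad events are determined by independent random variables. Suppose
also that each event has probability at most $\rho$ and shares variables with at
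most $d\ge1$ others, where $e\rho(d+1)\le1$. Then repeatedly resampling the
variables of a bad event that holds reaches an outcome in which none holds. The
expected number of resamplings is at most the number of events.

We also use the Chernoff bounds for a binomial variable $\xi$: if
$\mathbb{E}\xi\le\nu$ and $0\le\delta\le1$, then
$\Pr[\xi\ge(1+\delta)\nu]\le e^{-\delta^2\nu/3}$; and
$\Pr[\xi\le\mathbb{E}\xi/2]\le e^{-\mathbb{E}\xi/8}$.

\begin{lemma}
\label{lem:choices}
Hubs, labels, and relays satisfying the stated conditions exist, and can be
found in expected polynomial time.
\end{lemma}

\begin{proof}
We perform three experiments, fixing the outcome of each before starting the
next. Each has one independent variable per vertex. In each, a vertex gives rise
to at most four bad events, namely the failures of its conditions. We will check
that these events depend only on variables within distance four of the vertex,
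and have probability at most $e^{-\ell/4}\le\Delta^{-25}$. The Moser--Tardos
theorem then applies with $d=8\Delta^8$. All conditions can be tested in
polynomial time.

\emph{Hubs and relays.} Suppose that each vertex is sampled with probability
$q$. A fixed set $A$ contains more than $2q|A|+2\ell$ sampled vertices with
probability at most $e^{-\ell/3}$. If $q|A|\ge2\ell$, it contains fewer than
$\ell$ with probability at most $e^{-\ell/4}$. Taking $q=2\ell/t$, and adding
$r$ to the sample, gives (H1) and (H2). Once the labels are fixed, taking
$q=4\ell/b$ gives (Y1) and (Y2), since
$2q|D_U(y)|+2\ell=O(\ell\Delta^{4/9})$. All the sets concerned lie within
distance two of their vertex.

\emph{Labels.} With $R$ fixed, choose labels independently and uniformly. The
sets $Q(x)$, $K(w)$, $X(w)$, $P(x)$, and $S(y)$ do not depend on them. For (L1),
condition on $\lambda(w)$ and use the Chernoff bound with $\nu=\mu$ and
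$\delta=\sqrt{\ell/\mu}\le1$. The set $K(w)$ lies within distance two of $w$.

For (L2), reveal the labels of the hubs in $N[x]$ one at a time, with the
members of $Q(x)$ last. Call a member of $Q(x)$ a \emph{repeat} iff its label
has already appeared. By (H2), this has conditional probability at most
$5\Delta^{-1/9}$. If (L2) fails, each non-repeat shares its label with a later
repeat. The non-repeats have distinct labels, so there are at least $\ell/2$
repeats. This has probability at most
$2^\ell(5\Delta^{-1/9})^{\ell/2}\le e^{-\ell}$.

For (L3) and (L4), first note that
\[
  |P(y)|+|S(y)|=O(\ell\Delta^{2/3})\qquad\text{for every } y.
\]
For $P(y)$ and (S1)--(S4), this follows from (H2), Lemma~\ref{lem:number}(i),
and $t^2=O(\Delta^{2/3})$. For (S5), the vertex $y$ is the first entry of at
most $t$ pairs in each $P(x)$, and of none unless $x\in N[y]$. So it is the
first entry of at most $t(\Delta+1)/\Delta^{2/3}=O(\Delta^{2/3})$ frequent
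pairs.

Now fix a vertex set $A$. For each $x\in A$, list the pairs $(x,y)$ with
$y\in S(x)$ and the rare pairs in $P(x)$. The list has
$O(|A|\ell\Delta^{2/3})$ entries, and each unordered pair occurs at most
$2+2\Delta^{2/3}$ times. Each member of $Z\cap A$ contributes an entry whose
labels agree. By Lemma~\ref{lem:collide}, with probability at least
$1-e^{-\ell}$,
\[
  |Z\cap A|=O\bigl(|A|\Delta^{-1/9}+\ell^2\Delta^{2/3}\bigr).
\]
For $A=D_Q(y)$ this is $O(\ell\Delta^{8/9})$, which gives (L3) and determines
$C$. For $|A|\le2b$ it is $o(b)$, which gives (L4). In both cases $A$ lies within
distance two of its vertex. Whether $x\in Z$ depends only on labels within
distance two of $x$, so distance four suffices. \qed
\end{proof}

We turn to the coloring itself.

\begin{lemma}
\label{lem:separate}
Suppose that $|A\cap D_J(y)|\le d$ for every $y$. Then $J$-separating $A$ uses
at most $2d+1$ colors. If no vertex outside $A$ has one of these colors, then
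$u$ is heard at $v$ whenever $u\in A$ and $uv$ is a $J$-edge.
\end{lemma}

\begin{proof}
Any $m$ vertices of the auxiliary graph span at most $dm$ edges, so that graph
is $2d$-degenerate. Let $y\ne u$ lie in $A\cap N[v]$. If $v\in J(u)$, then
$y\in D_J(u)$. If $u\in J(v)$, then $u\in D_J(y)$. Either way $u$ and $y$ have
different colors. \qed
\end{proof}

\begin{lemma}
\label{lem:greedy}
Distinct ordinary vertices $w,y$ have different colors under $s_0$ if
(i)~$y\in B(w)$, or (ii)~$w$ is not busy, $y\in N(a(w))$, and
$\tau(y)\le\tau(w)$.
\end{lemma}

\begin{proof}
In both cases $y\in K(w)$ and $\tau(y)\le\tau(w)$. If $y$ is colored before $w$
we are done. Otherwise $\tau(y)=\tau(w)$, so $a(y)=a(w)$ by
Lemma~\ref{lem:time}(ii). Moreover, $y$ is not busy. In case (i) this is because
$y\prec w$ and yet $y$ is colored after $w$. In case (ii) it is because $y$
follows a non-busy vertex of the same time. Hence
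$w\in N(a(y))\setminus\{y\}\subseteq K(y)$, and $y$ avoids the color of $w$.
\qed
\end{proof}

\begin{lemma}
\label{lem:heard}
The following hold under $s_0$ for every $x\ne r$.
\begin{description}
\item[(i)] If $x$ is rigid and $x\notin Z$, then every $v\in U(x)\setminus Z$
  is heard at $x$.
\item[(ii)] If $x$ is a hub, or is ordinary and not busy, then the edge between
  $x$ and $a(x)$ is bidirectional.
\item[(iii)] If $x\in Z$, then $xv$ is bidirectional for some $v\in Q(x)$.
\end{description}
\end{lemma}

\begin{proof}
Suppose that $v\notin Z$ and that $y\ne v$ has the color of $v$. Then
$y\notin Z$, the two vertices have equal labels, and they are both hubs or both
ordinary. Consequently:
\begin{quote}
$(*)$ $y\notin S(v)$, $v\notin S(y)$, and $(y,v)$ is not a test pair of any
vertex outside $Z$.
\end{quote}
For the last assertion, a rare test pair with equal labels makes its owner
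exceptional, and a frequent one puts $v$ in $S(y)$ by (S5).

(i) Suppose that $y\in N[x]\setminus\{v\}$ has the color of $v$. If $y\ge x$,
then $v\in S(y)$ by (S3). If $y<x$, then $y\in U(x)$ and $(y,v)\in P(x)$. Both
contradict $(*)$.

(ii) Let $v=a(x)$. We first show that $x$ is heard at $v$. If $x\in Z$, this is
Lemma~\ref{lem:separate}. Otherwise suppose that $y\in N[v]\setminus\{x\}$ has
the color of $x$, so that $y\notin S(x)$. By (S1), $y$ is a non-hub neighbor of
$v$, and is not a rigid vertex smaller than $v$. Thus $x$ and $y$ are both
ordinary, and $\tau(y)\le\tau(x)$ by Lemma~\ref{lem:time}(iii). This
contradicts Lemma~\ref{lem:greedy}(ii).

Next we show that $v$ is heard at $x$. If $v\in Z$, use
Lemma~\ref{lem:separate} again. Otherwise suppose that
$y\in N[x]\setminus\{v\}$ has the color of $v$. If $x$ is a hub, then
$v\in S(y)$ by (S2), contrary to $(*)$. If $x$ is ordinary and rigid, we
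contradict (i). If $x$ is ordinary and flexible, then $v$ and $y$ are hubs and
$(y,v)\in P(x)$, contrary to $(*)$.

(iii) Let $v$ be the option supplied by (L2) if $x$ is flexible, and let
$v=g(x)$ if $x$ is rigid. By Lemma~\ref{lem:separate}, $x$ is heard at $v$, and
if $v\in Z$ then $v$ is heard at $x$. So suppose that $v\notin Z$ and that
$y\in N[x]\setminus\{v\}$ has the color of $v$. For flexible $x$ this
contradicts (L2).

For rigid $x$, (S3) and $(*)$ give $y<x$, so $y\in U(x)$. If $v$ is a hub, then
$v=f(x)$ and $v\in S(y)$ by (S4), contrary to $(*)$. Otherwise $v$ and $y$ are
ordinary and $v\in B(y)$, contrary to Lemma~\ref{lem:greedy}(i). \qed
\end{proof}

\begin{theorem}
\label{thm:correct}
The coloring $s$ returned by the near-degree algorithm is a
$T$-pseudo-schedule for some spanning tree $T$ of $G$.
\end{theorem}

\begin{proof}
Suppose that $uv$ is a $U$-edge and that $u$ is heard at $v$ under $s_0$. Then
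the same is true under $s$. For $u\in Y$ this is Lemma~\ref{lem:separate}, and
for $u\notin Y$ the color of $u$ is unchanged and no other vertex acquires it.
Hence Lemma~\ref{lem:heard} holds under $s$ as well.

Call two vertices \emph{linked} iff they are equal or are joined by a path of
edges that are bidirectional under $s$. It suffices to show that every
$w\ne r$ is linked to a smaller vertex. Then every vertex is linked to $r$, and
the bidirectional edges contain a spanning tree. By Lemma~\ref{lem:heard}(ii)
and (iii), only ordinary busy vertices remain to be considered.

Let $w$ be ordinary and busy. By (Y1) there is a relay $x\in X'(w)$. Both $w$
and $g(x)$ lie in $U(x)\setminus Z$, so they are heard at $x$ by
Lemma~\ref{lem:heard}(i). Conversely, $x$ is heard at both by
Lemma~\ref{lem:separate}. Thus $w$ is linked to the ordinary vertex
$g(x)\prec w$.

Repeat this step for as long as the vertex reached is busy. As each step
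descends in $\prec$, we find that $w$ is linked to an ordinary non-busy vertex
$v$ with $\tau(v)\le\tau(w)$. By Lemma~\ref{lem:heard}(ii), applied to $v$ and
then to successive hubs, $v$ is linked to $a^*(v)$. Finally $a^*(v)<w$ by
Lemma~\ref{lem:time}(iv). \qed
\end{proof}

\begin{theorem}
\label{thm:main}
Every connected graph of maximum degree $\Delta\ge2$ has a spanning tree $T$
and a $T$-pseudo-schedule with at most
\[
  \Delta+O(\Delta^{8/9}\log\Delta)
\]
colors. A randomized algorithm finds both in expected polynomial time. The
leading term is optimal, since every pseudo-schedule of $K_{1,\Delta}$ uses
$\Delta+1$ colors.
\end{theorem}

\begin{proof}
For $\Delta$ below any fixed constant, a greedy strict schedule with at most
$\Delta^2+1$ colors meets the bound, with any spanning tree. For larger $\Delta$
run the near-degree algorithm. By Lemma~\ref{lem:choices} it takes expected
polynomial time, and by Theorem~\ref{thm:correct} a search of the bidirectional
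edges then finds $T$.

By (L3), (Y2), and Lemma~\ref{lem:separate}, the first and fourth palettes need
at most $2C\ell\Delta^{8/9}+1$ and $2\sqrt\Delta+1$ colors. The second needs
$M=O(\ell\Delta^{7/9})$. By (L1), the third needs at most
\[
  M\bigl(\mu+\sqrt{\ell\mu}+1\bigr)
  =\Delta+b+\sqrt{\ell M(\Delta+b)}+M
  =\Delta+O(\ell\Delta^{8/9}).
\]
Adding these gives the upper bound.

In a pseudo-schedule of $K_{1,\Delta}$ every leaf is heard at the center, so
all $\Delta+1$ vertices have different colors. \qed
\end{proof}

\section{Shortest Path Trees}
\label{sec:spt}

The twice-degree algorithm returns a tree that preserves distances from the
root, whereas the near-degree algorithm need not. This loss is unavoidable.
Among algorithms that return shortest path trees, the $2\Delta$ guarantee is
within two colors of optimal, even if the algorithm may choose the root.

\begin{theorem}
\label{thm:spt}
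For every $\Delta\ge2$ there is a connected graph of maximum degree $\Delta$
such that, for every root $r$ and every shortest path tree $T$ from $r$, each
$T$-pseudo-schedule uses at least $2\Delta-2$ colors.
\end{theorem}

\begin{proof}
Let $H$ have a vertex $z$ and vertices $v_i,y_i,w_i$ for $1\le i\le\Delta-1$.
Its edges are $zv_i$, $v_iy_i$, and $y_iw_j$, for all $i,j$. Take two copies of
$H$ and join their vertices $z$ by an edge. The result has maximum degree
$\Delta$.

Consider the copy that does not contain $r$. There the vertices $v_i$, $y_i$,
and $w_i$ are one, two, and three steps farther from $r$ than $z$ is. So $T$
contains all edges $zv_i$ and $v_iy_i$, and an edge from each $w_j$ to some
$y_i$.

Each $v_i$ is heard at $z$, so the $v_i$ have distinct colors. Each $w_j$ is
heard at some $y_i$, so the $w_j$ have distinct colors. Each $v_i$ is heard at
$y_i$, so it differs in color from every $w_j$. This accounts for $2\Delta-2$
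colors. \qed
\end{proof}

\section{Conclusion}
\label{sec:conc}

The worst-case number of colors in a pseudo-schedule of a connected graph is
$(1+o(1))\Delta$, and this remains true when a bidirectional spanning tree is
required. If that tree must be a shortest path tree, the worst case lies between
$2\Delta-2$ and $2\Delta$. Allowing longer routes therefore halves the
worst-case TDMA frame, asymptotically.

The near-degree algorithm is centralized, gives no guarantee on route lengths,
and improves on the bound $2\Delta$ only for large $\Delta$. We have not
determined the true size of the error term. In particular, we leave open whether
$\Delta+1$ colors suffice for every connected graph with $\Delta\ge3$.

\end{document}
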